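# Sharp Limits of Decentralized Dynamic ADMM on Changing Regular Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ling and Ribeiro proved that, on a fixed graph, the decentralized dynamic alternating direction method of multipliers (ADMM) tracks the minimizer of smooth, strongly convex, time-varying costs for every penalty. This paper determines how far that guarantee extends when the same iteration, with one multiplier per agent, runs over changing links. For regular graphs with a two-sided spectral bound, we give an explicit inequality in the cost condition number $\kappa$, the graph condition number $\chi$, and the normalized penalty. When it holds strictly, tracking is guaranteed uniformly in the network size. When it is strictly reversed, the iterates diverge exponentially on a planar least squares problem with no drift. In this class, tuning the penalty accommodates every $\kappa$ if $\chi<2.890\ldots$, but only $\kappa$ up to $1+\sqrt{17/\chi}+O(1/\chi)$ for large $\chi$. For every large even $n$, we also construct one periodic problem on rings of $n$ agents, with $\kappa\le 1+40/n$ and no drift, that diverges for all penalties at once.**

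***Index Terms*—ADMM, counterexample, dynamic optimization, time-varying network.**

## I. Introduction

Suppose that $n$ agents must follow the solution of

$$\min_{\tilde x\in\mathbb R^p}\ \sum_{i=1}^n f_i^k(\tilde x),\qquad k=1,2,\ldots,\tag{1}$$

where agent $i$ learns $f_i^k$ at time $k$ and talks to its neighbors once per time slot. Ling and Ribeiro [1] apply one ADMM iteration per slot. They bound the steady state error by the drifts of the minimizer and of the local gradients at the minimizer. The bound holds for every penalty and lets the curvatures vary arbitrarily between fixed limits, but it assumes a fixed graph.

In the robot teams that motivate [1], motion changes both the costs and the links. The algorithm of [1] looks ready for this. Its multipliers belong to agents rather than links, they sum to zero on any sequence of graphs, and their optimal values do not depend on the graph. We ask when the tracking theorem survives both kinds of change.

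Later tracking analyses such as [2], [3] keep the graph fixed. For fixed costs and changing graphs, dual ascent [4] and tracking-based methods [5], [6] converge, the latter by small gain arguments. The closest work is that of Sundararajan, Van Scoy, and Lessard [7]. They certify a broad class of methods through a semidefinite program, assuming sector-bounded gradients and time-varying balanced Laplacians. Their evidence for tightness is numerical, and includes a graph sequence that destabilizes the NIDS method. Our sufficient condition uses the same kind of quadratic constraints. What we add is a closed-form criterion for ADMM, a proof that unweighted undirected graphs and convex quadratics attain it, and an instance that defeats every penalty.

Scaled small gain tests are known to be necessary against general time-varying operators [8], but those operators need not be Hessians or Laplacians. Instability from rotating coefficients is classical [9], and was used against the online heavy ball method in [10].

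We first state the iteration (Section II). We then show that changing links alone are harmless for small penalties (Proposition 1), establish the criterion and its converse (Theorems 1 and 2), and derive thresholds from it (Theorem 3). The divergent instances follow (Section IV), including the rings (Theorem 4). Section V concludes.

*Notation:* Local vectors are stacked in $\mathbb R^{np}$, and graph matrices act blockwise. We write $v=v^\parallel+v^\perp$, where $v^\parallel$ has equal blocks and the blocks of $v^\perp$ sum to zero. On sequences, $(Sv)(k)=v(k-1)$ and $U=I-S$. The imaginary unit is $\jmath$, and $J$ is an all-one matrix.

## II. Problem Formulation and Algorithm Design

In slot $k\ge0$ the agents communicate over a connected simple undirected graph with degree matrix $D(k)$ and Laplacian $L(k)$. Let $f^k(x)=\sum_i f_i^k(x_i)$. Starting from $x(0)=\phi(0)=0$, with penalty $c>0$, the iteration is

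$$\begin{aligned}&\nabla f^k(x(k))+2cD(k-1)[x(k)-x(k-1)]+cL(k-1)x(k-1)+\phi(k-1)=0,\\&\phi(k)=\phi(k-1)+\eta cL(k)x(k).\end{aligned}\tag{2}$$

Each agent computes $x_i(k)$ from the messages it received in the previous slot. It then exchanges $x_i(k)$ with its present neighbors and updates $\phi_i$. For $\eta=1$ this is Algorithm 1 of [1], with each sum taken over the messages most recently received. We allow $0<\eta\le1$ to measure what a shorter dual step gains. Short dual steps are also used in [7], [11].

Let $x^*(k)$ stack $n$ copies of the solution of (1), and put $g^*(k)=\nabla f^k(x^*(k))$ and $e(k)=x(k)-x^*(k)$. The blocks of $g^*(k)$ sum to zero, as do those of $\phi(k)$. All vector sequences are taken to be zero for $k\le0$.

## III. Convergence Analysis

**Assumption 1 (Costs).** Every $f_i^k$ is $m$-strongly convex with an $M$-Lipschitz gradient, where $0<m\le M$.

**Assumption 2 (Graphs).** The nonzero eigenvalues of every $L(k)$ lie in $[\gamma,\Gamma]$, where $0<\gamma<\Gamma$.

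Define $\kappa=M/m$, $\chi=\Gamma/\gamma$, $\mu=(M+m)/2$, $d=(\Gamma+\gamma)/2$, and

$$\epsilon=\frac{\kappa-1}{\kappa+1},\qquad \sigma=\frac{\chi-1}{\chi+1},\qquad t=\frac{cd}{\mu}.$$

We call $t$ the normalized penalty. The exact criterion needs one more assumption.

**Assumption 3 (Regularity).** Every graph is $d$-regular.

Together, Assumptions 2 and 3 say that the nontrivial adjacency eigenvalues have modulus at most $\sigma d$. The graph condition number in the theorems of [1] uses the unoriented Laplacian, and corresponds here to $2d/\gamma=\chi+1$. Up to weights, the drift used in [1] is

$$\Delta(k)=\|x^*(k)-x^*(k-1)\|+\mu^{-1}\|g^*(k)-g^*(k-1)\|.$$

To isolate the time variation, define $w$ and $r$ by

$$\begin{aligned}\mu[e(k)+w(k)]&=\nabla f^k(x(k))-g^*(k)+2c[D(k-1)-dI]\,(Ux)(k),\\ r(k)&=[I-L(k)/d]\,e^\perp(k).\end{aligned}$$

The map $\nabla f^k-\mu I$ is $\mu\epsilon$-Lipschitz, and all degrees lie in $[0,\Gamma]\subset[0,2d]$. Therefore

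$$\|r(k)\|\le\sigma\|e^\perp(k)\|,\qquad \|w(k)\|\le\epsilon\|e(k)\|+2t\|(Ux)(k)\|,\tag{3}$$

and the last term is absent under Assumption 3. In these variables (2) reads

$$e+w+g^*/\mu+2tU(e+x^*)+tS(e^\perp-r)+S\phi/\mu=0,\qquad U\phi/\mu=\eta t(e^\perp-r).$$

Split the first equation into its two components and apply $U$ to the zero-sum one. This gives

$$\begin{aligned}(I+2tU)e^\parallel&=-w^\parallel-2tUx^*,\\ P(S)e^\perp&=-Uw^\perp+Q(S)r-Ug^*/\mu,\end{aligned}\tag{4}$$

where

$$Q(\zeta)=t\zeta(1+\eta-\zeta),\qquad P(\zeta)=(1-\zeta)+2t(1-\zeta)^2+Q(\zeta).$$

The quantity that decides tracking is

$$\epsilon_*=\min_{|\zeta|=1,\ \zeta\ne1}\frac{|P(\zeta)|-\sigma|Q(\zeta)|}{|1-\zeta|}.\tag{5}$$

The minimum is attained because $P(1)=Q(1)>0$ and $\sigma<1$. For $|\zeta|=1$ and $s=|1-\zeta|^2\in[0,4]$, expansion gives

$$\begin{aligned}|Q|^2&=t^2[\eta^2+(1+\eta)s],\\ |P|^2&=|Q|^2+s\,\Phi(t)+s^2t(1+2t),\qquad \Phi(t):=1+(2-\eta)t-4\eta t^2.\end{aligned}\tag{6}$$

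Formula (5) tests one frequency at a time, whereas changing coefficients move energy between frequencies. The next lemma closes this gap by showing that one weight serves all frequencies.

**Lemma 1.** If $0<\epsilon'<\epsilon_*$, there is $\lambda\in(0,1)$ such that

$$\frac{\epsilon'^2|1-\zeta|^2}{\lambda}+\frac{\sigma^2|Q(\zeta)|^2}{1-\lambda}<|P(\zeta)|^2\qquad\text{for all }|\zeta|=1.\tag{7}$$

*Proof:* See Appendix A. ∎

**Theorem 1.** Let Assumptions 1–3 hold and let $\epsilon<\epsilon_*$. There are $C<\infty$ and $R>1$, depending only on $\kappa,\chi,t,\eta$, such that

$$\|x(k)-x^*(k)\|\le C\sum_{j=1}^kR^{j-k}\Delta(j).\tag{8}$$

In particular, $\limsup_k\|e(k)\|\le\frac{CR}{R-1}\limsup_k\Delta(k)$. The same conclusion holds without Assumption 3 if $\epsilon+4t<\min\{1,\epsilon_*\}$.

*Proof:* See Appendix B. ∎

**Theorem 2.** Let $\kappa,\chi,t,\eta$ satisfy $\epsilon>\epsilon_*$. There is a periodic sequence of graphs and of quadratic costs on $\mathbb R^2$, satisfying Assumptions 1–3 with these $\kappa$ and $\chi$, such that $\Delta(k)=0$ for all $k\ge2$ and, for $c=t\mu/d$,

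$$\limsup_{k\to\infty}\|x(k)-x^*(k)\|^{1/k}>1.\tag{9}$$

*Proof:* See Section IV-A. ∎

The criterion has a simple reading. On a fixed $d$-regular graph with a constant scalar Hessian, each zero-sum mode is governed by $P+\epsilon_1(1-\zeta)-\sigma_1Q$, with real $|\epsilon_1|\le\epsilon$ and $|\sigma_1|\le\sigma$. The condition $\epsilon<\epsilon_*$ excludes zeros on the unit circle even for complex $\epsilon_1$ and $\sigma_1$. Time variation thus turns the two spectral intervals into disks.

Given $\kappa,\chi,\eta$, call $t$ *safe* if the conclusion of Theorem 1 holds for all instances satisfying Assumptions 1–3. Call it *unsafe* if the conclusion of Theorem 2 holds. Safety is a guarantee for all network sizes, and the network witnessing that $t$ is unsafe may depend on $t$.

**Theorem 3.** Let $\varphi=(1+\sqrt5)/2$ and $\chi_0=\varphi+\sqrt\varphi=2.890\ldots$

(a) If $(\sqrt\kappa-1)(\sqrt\chi-1)<2$, every sufficiently small $t$ is safe, and (8) then holds even without Assumption 3. If $(\sqrt\kappa-1)(\sqrt\chi-1)>2$, every sufficiently small $t$ is unsafe.

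(b) If $\eta=1$ and $\chi<\chi_0$, every sufficiently large $t$ is safe for all $\kappa$.

(c) If $\eta=1$ and $\chi>\chi_0$, there is a finite $\kappa_*(\chi)$ such that some $t$ is safe when $\kappa<\kappa_*$, and every $t$ is unsafe when $\kappa>\kappa_*$. As $\chi\to\infty$,
$$\kappa_*(\chi)=1+\sqrt{17/\chi}+O(1/\chi).$$

(d) Let $\kappa>1$ and $\eta_0=\frac{4\chi}{(\chi+1)^2}\big(\frac{\kappa+1}{\kappa-1}\big)^2$. If $\eta\le\eta_0/16$, some $t$ is safe. If $\eta\ge4\eta_0$, every $t$ is unsafe.

*Proof:* See Appendix C. ∎

For example, the bounds in Appendix C give $1.51<\kappa_*(100)<1.53$. Part (d) gives the price of a repair: for fixed $\kappa>1$ and large $\chi$, the largest usable ratio of dual step to penalty is of order $1/\chi$.

The failure of small penalties requires the costs to change as well as the links.

**Proposition 1.** Let Assumptions 1 and 2 hold, with arbitrary $\kappa$ and $\chi$, and let $f^k=f$ for all $k$. For every sufficiently small $c$, $x(k)$ converges to $x^*$ at a linear rate.

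*Proof:* See Appendix D. ∎

*Remark:* The inequality in Theorem 3(a) is Gustafson's angle condition for a product of two positive operators to be accretive [12]. Here the operators are the Laplacian and the inverse Hessian. Our negative results concern (2). Asynchronous ADMM, which keeps the variables of every inactive link of a fixed underlying graph [13], is a different iteration.

## IV. Divergent Instances

Both constructions use a symmetry that reduces the network to one vector in $\mathbb R^2=\mathbb C$. Let $N\ge4$ be even, $\alpha=2\pi/N$, and $\omega=\exp(\jmath\alpha)$. Divide the agents into classes of equal size indexed by $i\in\mathbb Z_N$, and define the orthogonal maps

$$O_i\xi=\omega^i\xi\quad(i\text{ even}),\qquad O_i\xi=\omega^i\bar\xi\quad(i\text{ odd}).$$

Let $\mathcal O\xi$ be the stacked vector with value $O_i\xi$ on class $i$. Its blocks sum to zero. For odd $l$, let $\Pi_l$ be the matrix of the matching that pairs each even $i$ with $i+l$. Checking the two parities gives

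$$\Pi_l\,\mathcal O\xi=\mathcal O(\omega^l\bar\xi).\tag{10}$$

Given $b\in\mathbb R^2$ and symmetric $2\times2$ matrices $E(k)$ with $\|E(k)\|\le\epsilon$, assign to the agents of class $i$ the cost defined by

$$f_i^k(O_i\xi)=\mu\left[\tfrac12\xi^T(I+E(k))\xi-b^T\xi\right].\tag{11}$$

Up to additive constants, these are planar least squares costs, as in the first experiment of [1], and they satisfy Assumption 1. We have $x^*(k)=0$ and $g^*(k)=-\mu\mathcal Ob$ for all $k\ge1$. Hence $\Delta(k)=0$ for $k\ge2$.

Suppose the graphs are $d$-regular and $[I-L(k)/d]\mathcal O=\mathcal OA(k)$ for $2\times2$ matrices $A(k)$. Every operation in (2) then preserves the range of $\mathcal O$, so $x(k)=\mathcal O\xi(k)$. The algebra leading to (4), with $t=cd/\mu$, gives

$$P(S)\xi+U(E\xi)-Q(S)(A\xi)=b\,\mathbf 1_{\{k=1\}}.\tag{12}$$

### A. Case 1: Rotating Matchings

We first turn weighted graphs into simple ones, using the classical point-line incidence matrices of a finite plane.

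**Lemma 2.** Consider finitely many symmetric stochastic $N\times N$ matrices $W$ with rational entries, and let $\sigma>0$. There are simple graphs, one for each $W$, with a common degree $d$ and a common vertex set of $N$ equal classes, whose adjacency matrices have the following properties. Each acts as $dW$ on vectors constant on every class, and has norm at most $\sigma d$ on their orthogonal complement.

*Proof:* Let $K$ be a common denominator of the entries, and take a prime $q>\max\{K,2,\sigma^{-2}\}$. For $l\in\mathbb F_q$, let $B_l$ be the zero-one matrix on $\mathbb F_q^2$ that joins $(y,z)$ to $(y',z')$ when $z+z'-yy'=l$. It is symmetric with row sums $q$. Counting common neighbors gives $B_l^2=qI+J-I_q\otimes J_q$, so $B_l$ has norm at most $\sqrt q$ on zero-sum vectors.

The matrices $C_l=B_l\otimes(J_q-I_q)$ are symmetric, with zero diagonals, disjoint supports, and row sums $q(q-1)$. Their norms on zero-sum vectors are at most $\sqrt q\,(q-1)$.

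Take $\sum_{l=1}^{KW_{ij}}C_l$ as block $(i,j)$ of the adjacency matrix. The graph is simple, has degree $d=Kq(q-1)$, and acts as $dW$ on class-constant vectors. On the complement, block $(i,j)$ has norm at most $W_{ij}d/\sqrt q$. The whole matrix therefore has norm at most $d/\sqrt q\le\sigma d$ there. ∎

*Proof of Theorem 2:* By (5) and continuity, there are a rational $\sigma'\in(0,\sigma)$, an even $N\ge4$, and a root of unity $\zeta_0=\omega^{-j}$ with

$$|P(\zeta_0)|<\epsilon|1-\zeta_0|+\sigma'|Q(\zeta_0)|.\tag{13}$$

Apply Lemma 2 to $W(k)=\sigma'\Pi_{2jk+1}+(1-\sigma')J/N$. The nontrivial eigenvalues of $W(k)$ are $\pm\sigma'$, so Assumptions 2 and 3 hold. By (10),

$$A(k)\xi=\sigma'\omega\,\zeta_0^{-2k}\bar\xi.$$

Take $E(k)\xi=\epsilon\beta\zeta_0^{-2k}\bar\xi$ with $|\beta|=1$. This is $\epsilon$ times a reflection, so it is symmetric with norm $\epsilon$.

Let $\zeta=\rho\zeta_0$ with $0\le\rho\le1$. If $Z=\sum_k\zeta^k\xi(k)$ converges absolutely, multiplying (12) by $\zeta^k$ and summing gives

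$$P(\zeta)Z+H(\zeta)\bar Z=b\zeta,\qquad H(\zeta):=\epsilon\beta(1-\zeta)-\sigma'\omega Q(\zeta).\tag{14}$$

The left side is a real-linear map of $Z$ with determinant $|P|^2-|H|^2$. At $\rho=0$ this equals $(1+2t)^2-\epsilon^2>0$. Choose $\beta$ so that the moduli of the two terms of $H(\zeta_0)$ add. By (13), the determinant is then negative at $\rho=1$, so it vanishes at some $\rho_0\in(0,1)$.

Choose $b$ so that $b\rho_0\zeta_0$ lies outside the range of this singular map. Then (14) has no solution at $\rho_0$, and so $\sum_k\rho_0^k|\xi(k)|=\infty$. This proves (9). ∎

### B. Case 2: Three Rings

The preceding networks have large degrees and depend on the penalty. Neither feature is needed for divergence. Let each class be a single agent, so that $N=n$, and let

$$\tau_k=\tfrac{2}{\sqrt3}\sin(\pi k/3),\qquad(\tau_0,\ldots,\tau_5)=(0,1,1,0,-1,-1).$$

In slot $k$, link each even agent $i$ to $i+2\tau_k-1$ and $i+2\tau_k+1$. This is the usual ring with the odd agents relabeled, and only three graphs occur. Use the costs (11) with $b=(1,0)^T$ and the matrices $E(k)$ below. The formula for $A(k)$ follows from (10):

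$$E(k)=-3\alpha\tau_k\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A(k)=\cos\alpha\begin{pmatrix}\cos2\alpha\tau_k&\sin2\alpha\tau_k\\ \sin2\alpha\tau_k&-\cos2\alpha\tau_k\end{pmatrix}.\tag{15}$$

**Theorem 4.** There is an absolute constant $n_0$ such that, for every even $n\ge n_0$, this instance has $\kappa\le1+40/n$ and $\Delta(k)=0$ for $k\ge2$, and iteration (2) with $\eta=1$ satisfies (9) for every $c>0$.

*Proof:* See Appendix E. ∎

The order $1/n$ is optimal. A ring with $n\ge6$ has $\sqrt\chi\le1/\sin(\pi/n)\le n/3$. By Theorem 3(a), small penalties therefore track on every sequence of rings when $\kappa\le1+12/n$.

Both kinds of change are also essential. If the graph is frozen, the iterates converge for every penalty by [1, Theorem 3]. If the costs are frozen, they converge for small penalties by Proposition 1.

## V. Conclusion

On changing regular networks with a two-sided spectral bound, the tracking guarantee for dynamic ADMM holds when $\epsilon<\epsilon_*$ and fails, even without drift, when $\epsilon>\epsilon_*$. On large rings, almost perfectly conditioned costs can defeat every penalty. We have not settled the equality cases or the exact criterion for irregular graphs beyond the small-penalty limit, and we have not computed $C$, $R$, or $n_0$.

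## Appendix A: Proof of Lemma 1

For $\zeta\ne1$ put $Y=1/s\in[1/4,\infty)$ and $X(Y)=|Q|/|1-\zeta|=t\sqrt{\eta^2Y+1+\eta}$. By (6), $|P|^2/s$ equals

$$F(Y):=X(Y)^2+\Phi(t)+t(1+2t)/Y.$$

These formulas define smooth functions for all $Y>0$. The function $G=F-(\epsilon'+\sigma X)^2$ is positive on $[1/4,\infty)$ and tends to infinity as $Y\to\infty$. Let $Y_0$ minimize it on that interval. Then $G'(Y_0)(Y-Y_0)\ge0$ for all $Y\ge1/4$.

Set $\lambda=\epsilon'/(\epsilon'+\sigma X(Y_0))$ and

$$\tilde G=F-\frac{\epsilon'^2}{\lambda}-\frac{\sigma^2X^2}{1-\lambda}=a_1Y+a_0+\frac{t(1+2t)}{Y},$$

where $a_0$ and $a_1$ are constants. By Cauchy–Schwarz, $\tilde G\le G$ on $(0,\infty)$, with equality at $Y_0$. Their derivatives therefore agree at $Y_0$. Since $\tilde G$ is convex, $\tilde G(Y)\ge G(Y_0)>0$ for $Y\ge1/4$. This is (7) for $\zeta\ne1$. Finally, $\tilde G'(Y_0)\ge0$ forces $a_1>0$, which is (7) at $\zeta=1$. ∎

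## Appendix B: Proof of Theorem 1

Choose $\epsilon'<\min\{1,\epsilon_*\}$ with $\epsilon'>\epsilon$ in the regular case and $\epsilon'>\epsilon+4t$ otherwise. Take $\lambda$ from Lemma 1. We have

$$P(\zeta)=(1+2t)-[1+(3-\eta)t]\zeta+t\zeta^2.$$

Since $P(1)>0$, $P(-1)>0$, and $t<1+2t$, the Schur–Cohn test shows that $P$ has no zero in the closed unit disk. Also $|1+2t(1-\zeta)|\ge1$ on that disk. By continuity there are $R>1$ and $\vartheta<1$ such that:

- $P\ne0$ and $|1+2t(1-\zeta)|\ge\epsilon'$ on $|\zeta|\le R$;
- the left side of (7) is at most $\vartheta^2|P|^2$ on $|\zeta|=R$;
- $\epsilon+2t(1+R)<\epsilon'$ in the irregular case.

Let $\|v\|_T^2=\sum_{k\le T}R^{2(k-T)}\|v(k)\|^2$. By truncation and Parseval's identity, a causal filter analytic on $|\zeta|\le R$ has gain in this norm at most the largest norm of its symbol on $|\zeta|=R$. Put $\delta_T=\|Ux^*\|_T+\|Ug^*\|_T/\mu$. Below, $C$ denotes constants depending only on $\kappa,\chi,t,\eta$.

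The first equation of (4) gives $\|e^\parallel\|_T\le\|w^\parallel\|_T/\epsilon'+C\delta_T$. The second, with Cauchy–Schwarz and (3), gives

$$\begin{aligned}\|e^\perp\|_T&\le\vartheta\left[\lambda\frac{\|w^\perp\|_T^2}{\epsilon'^2}+(1-\lambda)\frac{\|r\|_T^2}{\sigma^2}\right]^{1/2}+C\delta_T\\&\le\vartheta\max\left\{\|w^\perp\|_T/\epsilon',\ \|e^\perp\|_T\right\}+C\delta_T.\end{aligned}$$

Whichever term attains the maximum, we get $\|e^\perp\|_T\le\|w^\perp\|_T/\epsilon'+C\delta_T$. Combining the orthogonal components,

$$\|e\|_T\le\|w\|_T/\epsilon'+C\delta_T.$$

By (3), $\|w\|_T\le\epsilon\|e\|_T$ in the regular case, and $\|w\|_T\le[\epsilon+2t(1+R)]\|e\|_T+2t\delta_T$ otherwise. In both cases the coefficient of $\|e\|_T$ is below $\epsilon'$, so $\|e(T)\|\le\|e\|_T\le C\delta_T$. Since $\delta_T\le\sum_{j\le T}R^{j-T}\Delta(j)$, (8) follows. ∎

## Appendix C: Proof of Theorem 3

Let $\nu=\sqrt{1-\sigma^2}=2\sqrt\chi/(\chi+1)$ and $X_s=t\sqrt{1+\eta+\eta^2/s}$. By (6),

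$$\epsilon_*=\min_{0<s\le4}\left[\sqrt{X_s^2+\Phi(t)+st(1+2t)}-\sigma X_s\right].$$

We first bound this from both sides. Cauchy–Schwarz gives

$$\epsilon_*\ge\nu\sqrt{\Phi(t)}\qquad\text{whenever }\Phi(t)\ge0.\tag{16}$$

For any $\epsilon>0$, the bracket is less than $\epsilon$ exactly when

$$\Phi(t)+st(1+2t)+\nu^2(X_s-\epsilon\sigma/\nu^2)^2<\epsilon^2/\nu^2.$$

Let $s_0=\eta\nu$, and choose $s\le s_0$ with $X_s=\max\{X_{s_0},\epsilon\sigma/\nu^2\}$. The left side is then at most $\Phi(t)+s_0t(1+2t)+\nu^2X_{s_0}^2$, which equals

$$\Psi(t):=1+(2-\eta+\eta\nu)t-[4\eta-3\eta\nu-(1+\eta)\nu^2]t^2.$$

Hence, for $\epsilon>0$,

$$\epsilon^2>\nu^2\Psi(t)\ \Longrightarrow\ \epsilon>\epsilon_*.\tag{17}$$

*(a)* By (16) and (17), $\epsilon_*\to\nu<1$ as $t\to0$. The inequality $\epsilon<\nu$ is equivalent to $\epsilon^2\sigma^2<(1-\epsilon^2)(1-\sigma^2)$, that is, to $(\kappa-1)(\chi-1)<4\sqrt{\kappa\chi}$. This rearranges to $\sqrt{\kappa\chi}-1<\sqrt\kappa+\sqrt\chi$, which is the stated condition. The same equivalences hold with the inequalities reversed. Apply Theorems 1 and 2.

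*(b)* For $\eta=1$ and $u=1-\zeta$, we have $P=u+t(1+u^2)$ and $Q=t(1-u^2)$. With $y=1+2s\in[1,9]$,

$$\frac{|1+u^2|^2}{|1-u^2|^2}=\frac{1-2s+2s^2}{1+2s}=\frac12\left(y+\frac5y\right)-2.$$

The minimum is $\sqrt5-2$, and $\sigma^2=\sqrt5-2$ corresponds to $\chi=\chi_0$. If $\chi<\chi_0$, then $|1+u^2|-\sigma|1-u^2|\ge a$ on the circle for some $a>0$. Thus $\epsilon_*\ge at/2-1$, which exceeds one for large $t$.

*(c)* If $\chi>\chi_0$, evaluating (5) at $y=\sqrt5$ gives $\epsilon_*\le1-a't$ for some $a'>0$. Since also $\epsilon_*\to\nu<1$ as $t\to0$, the number $\bar\epsilon=\sup_t\epsilon_*$ lies in $(0,1)$. By Theorems 1 and 2, the threshold is $\kappa_*=(1+\bar\epsilon)/(1-\bar\epsilon)$.

Now use (16) at $t=1/8$ and maximize $\Psi$ in (17). For $\nu\le1/2$ this gives

$$\frac{17}{16}\le\frac{\bar\epsilon^2}{\nu^2}\le1+\frac{(1+\nu)^2}{4(4-3\nu-2\nu^2)}=\frac{17}{16}+O(\nu),$$

from which the expansion of $\kappa_*$ follows.

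*(d)* Note that $\eta_0=\nu^2/\epsilon^2$. If $\eta\le\eta_0/16$, then $\max_t\Phi=1+(2-\eta)^2/(16\eta)>1/\eta_0$, and (16) gives a safe $t$. If $\eta\ge4\eta_0$, then $\nu^2\le\eta/4\le1/4$. For every $t$ we then have

$$\Psi(t)\le1+2t-2\eta t^2\le\frac{3}{2\eta}<\frac1{\eta_0},$$

and (17) applies. ∎

## Appendix D: Proof of Proposition 1

As in analyses of dual ascent [4], we use the dual objective. The conjugate $F$ of $f$ is $1/M$-strongly convex, has a $1/m$-Lipschitz gradient, and satisfies $\nabla F(g^*)=x^*$. Put $a_k=\|\phi(k)+g^*\|$ and $V_k=F(-\phi(k))-F(g^*)$. Since $\phi(k)+g^*$ is orthogonal to all vectors with equal blocks,

$$\frac{a_k^2}{2M}\le V_k\le\frac{a_k^2}{2m}.$$

Fix $k\ge2$ and let $\hat x=\nabla F(-\phi(k-1))$. Then $\|\hat x-x^*\|\le a_{k-1}/m$, and strong monotonicity gives $\|\hat x^\perp\|\ge a_{k-1}/M$.

Let $C$ denote constants independent of $c$ and $k$. By (2), $\|x(k)-\hat x\|\le Cc(\|e(k)\|+\|e(k-1)\|)$. For small $c$ it follows that

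$$\|e(k)\|\le C(a_{k-1}+c\|e(k-1)\|),\qquad\|x(k)-\hat x\|\le Cc(a_{k-1}+\|e(k-1)\|).$$

Smoothness of $F$ now gives

$$\begin{aligned}V_k&\le V_{k-1}-\eta c\,\hat x^TL(k)x(k)+Cc^2\|e(k)\|^2\\&\le V_{k-1}-\frac{\eta c\gamma}{M^2}a_{k-1}^2+Cc^2\left(a_{k-1}^2+\|e(k-1)\|^2\right).\end{aligned}$$

For small $c$, the quantity $V_k+c^{3/2}\|e(k)\|^2$ therefore contracts by the factor $1-\eta c\gamma m/M^2$ at each step. ∎

## Appendix E: Proof of Theorem 4

We have $\kappa=(1+3\alpha)/(1-3\alpha)\le1+40/n$ for large $n$. Equation (12) holds with $t=2c/\mu$. Throughout the proof, the constants in $O(\cdot)$ are absolute, and in particular independent of $t$.

*Step 1: A finite-dimensional equation.* Consider the space of six-periodic sequences in $\mathbb R^2$, with the inner product averaged over a period. The matrices $E$ and $A$ act on it pointwise, and $S$ acts cyclically. For $\rho\in[0,1]$ define

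$$u=I-\rho S,\qquad B=(u+2tI)^{-1},\qquad\mathcal T=B\left[u(I+E)+t(I+u^2)-t(I-u^2)A\right].$$

Suppose $\sum_k\rho^k\|\xi(k)\|<\infty$, and let $Z(j)=\sum_{k\equiv j\ (\mathrm{mod}\ 6)}\rho^k\xi(k)$. By (12),

$$\mathcal TZ=\rho B\delta,\tag{18}$$

where $\delta$ equals $(1,0)^T$ at residue one and zero elsewhere. It suffices to find $\rho\in(0,1)$ for which (18) has no solution.

*Step 2: Uniform expansion.* The operator $u$ is normal, with eigenvalue $1-\rho$ on constant sequences. Its eigenvalues on zero-mean sequences have real part at least $\max\{1/2,1-\rho\}$ and modulus at most $2$. Hence

$$\|Bu\|\le1,\qquad\|2tB\|\le1,\qquad\|B\|=(1-\rho+2t)^{-1}.$$

Split $\mathcal T$ according to the two coordinates of $\mathbb R^2$, and let $\tau$ also denote multiplication by $\tau_k$. From (15),

$$\begin{aligned}\mathcal T_{11}&=Bu(I+2tu)+\alpha^2\,tB(I-u^2)\left(\tfrac12+2\tau^2\right)+O(\alpha^3),\\ \mathcal T_{12}=\mathcal T_{21}&=-\alpha V\tau+O(\alpha^3),\qquad V:=B[3u+2t(I-u^2)],\\ \mathcal T_{22}&=I+O(\alpha^2).\end{aligned}$$

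Let $\mathbf v$ be the constant sequence $(1,0)^T$. At $\alpha=0$, $\mathcal T$ is normal and preserves the span of $\mathbf v$ and its orthogonal complement. Its eigenvalues on the complement have modulus at least $\frac12\cdot\frac{1+t}{2+2t}=\frac14$.

For small $\alpha$, the compression of $\mathcal T$ to the complement therefore has a uniformly bounded inverse. The scalar Schur complement $h(\rho)$ along $\mathbf v$ is then defined and continuous on $[0,1]$.

*Step 3: A change of sign.* At $\rho=0$ we have $\mathcal T=I+O(\alpha)$, so $h(0)>0$.

At $\rho=1$, the operators $u$, $tB$, and $V$ multiply the mean of a sequence by $0$, $1/2$, and $1$, respectively. The mean of $\tau^2$ is $2/3$. Therefore

$$h(1)=\alpha^2\left[\tfrac{11}{12}-\langle\tau,V\tau\rangle\right]+O(\alpha^3).$$

The sequence $\tau$ is a sinusoid of frequency $\pi/3$. At that frequency $u$ has the eigenvalues $u_0=\exp(\jmath\pi/3)$ and $\bar u_0$, so

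$$\langle\tau,V\tau\rangle=\frac23\,\mathrm{Re}\,\frac{3u_0+2t(1-u_0^2)}{u_0+2t}=1+\frac1{1+2t+4t^2}.$$

Thus $h(1)\le-\alpha^2/12+O(\alpha^3)$, which is negative for all $t>0$ once $n$ is large. It follows that $h(\rho_0)=0$ for some $\rho_0\in(0,1)$, depending on $t$.

*Step 4: The zero initialization excites the growth.* At $\rho_0$, the Schur complement formula gives a left null vector $\ell=\mathbf v+O(\alpha)$ of $\mathcal T$. Since $\langle\mathbf v,B\delta\rangle=\|B\|/6$,

$$\langle\ell,B\delta\rangle=\|B\|\left(\tfrac16+O(\alpha)\right)\ne0$$

for large $n$. So (18) has no solution at $\rho_0$. Hence $\sum_k\rho_0^k\|\xi(k)\|=\infty$, which proves (9). ∎
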